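\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Ph}{\widehat{\mathbb P}}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W_\rho}
\newcommand{\T}{\mathcal T_\rho}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D_N}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\emilp}{\epsilon_{\mathrm{MILP}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[Instance-Optimal Error Bounds in Wasserstein Distance]{Distribution Learning with Instance-Optimal Error Bounds in Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

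\begin{document}

\begin{abstract}
An a-posteriori Wasserstein bound is a number, computed from samples of an unknown distribution $\PP$, that exceeds the distance from $\PP$ to a learned discrete distribution $\Ph$ with prescribed confidence. Figueiredo, Adams and Laurenti recently obtained such a bound from a mixed integer linear program. For the same $\Ph$ and under the same assumptions, we construct a bound from ordinary transport problems between blocks of the data, and we prove that it is optimal at every distribution. Whatever $\PP$ is, with high probability our bound is at most a constant times any given valid competitor. The constant depends only on the order $\rho$ of the distance, and not on the dimension, the partition, the sample size or the confidence. The gain over the earlier bound can be polynomial. For $N$ uniform samples in $[0,1]^d$ with $d\ge\max\{3,\rho\}$, our bound has the exact order $N^{-1/d}$, while the mixed integer program returns at least order $N^{-1/(d+2\rho)}$ for every partition.
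\end{abstract}

\maketitle

\section{Introduction}

Distributionally robust optimization and control start from samples $\D=(x_1,\dots,x_N)$ of an unknown distribution $\PP$, and need a discrete distribution $\Ph$ and a radius $\epsilon$ such that $\W(\PP,\Ph)\le\epsilon$ with probability at least $1-\beta$ \cite{MK}. The radius is usually derived from convergence rates for the empirical distribution \cite{BLG,FG,WB}; see \cite{DFM} for recent refinements. A radius fixed before the data are seen must cover the worst distribution, and several works therefore let it depend on $\D$. For $\rho=1$, Maurer \cite{Maurer} gives an empirical bound based on the missing mass, and Gracia et al.\ \cite{Gracia} insert estimated moments into the a-priori rates. For general $\rho$, Figueiredo, Adams and Laurenti \cite[Theorem~3.1]{FAL} partition the sample space, bound the mass of each region by a Clopper--Pearson interval, and maximize a transport cost over these intervals with a mixed integer linear program (MILP). Their theorem was later extended to unknown supports and applied to motion planning \cite{L2P}.

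These results show that the data can reduce the radius, but they do not determine how far. We settle this question up to a constant factor, at each individual $\PP$. The answer is the sum of two terms: the true $(1-\beta)$-quantile of $\W(\PP,\Ph)$, and the largest distance by which $\PP$ can be moved by relocating a fraction $\log(1/\beta)/N$ of its mass. No valid bound is typically smaller than a constant times this sum, and one explicit bound attains it for all $\PP$ at once. To our knowledge, no earlier Wasserstein bound was known to have this property.

Our bound transports blocks from one half of the data to the estimate built from the other half, after adding a single adversarial point to each block. Its validity follows from Kantorovich duality and Feige's inequality, and involves no unspecified constant (Theorem~\ref{thm:valid}). Its optimality is our main result (Theorem~\ref{thm:opt}). For the uniform distribution on $[0,1]^3$ and $\rho=2$, it certifies an error $\delta$ from $O(\delta^{-3})$ samples. The standard a-priori bound needs order $\delta^{-4}$ samples, and we prove that the MILP needs at least order $\delta^{-7}$, however the partition is chosen.

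Section~\ref{sec:prelim} fixes notation and states the results that we import. Section~\ref{sec:theory} presents the bound, its optimality and its computation. Section~\ref{sec:partition} removes the need for held-out data and considers estimators other than $\Ph$. Section~\ref{sec:compare} gives explicit comparisons with \cite{FAL}. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The set $\X\subset\mathbb R^d$ is compact and has at least two points; a bounded set can be replaced by its closure. It carries an $L_m$-norm $\norm\cdot$ and has diameter $\norm\X$. Except for the statements about cubes, everything below holds in any compact metric space, with the same proofs. We write $[N]=\{1,\dots,N\}$, $\mathcal P(\X)$ for the Borel probability distributions on $\X$, and $\nu f=\int f\,d\nu$. The empirical distribution of $n$ i.i.d.\ samples from $\nu$ is $\bar\nu_n$.

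We use $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, the Hellinger distance given by $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and the relative entropy $\KL$. The quantities $\TV$, $H^2$ and $\KL$ are jointly convex and do not increase under Markov kernels. Moreover, $H^2\le2\TV$ and $H^2\le\KL$.

\subsection{Wasserstein Distance}
Fix $\rho\ge1$. Let $\T(\mu,\nu)$ be the minimum of $\int\norm{x-y}^\rho d\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu$, and let $\W=\T^{1/\rho}$. Call a pair $(\varphi,\psi)$ of continuous functions \emph{feasible} if $\varphi(x)-\psi(y)\le\norm{x-y}^\rho$ for all $x,y\in\X$. This implies $\varphi\le\psi$. Kantorovich duality \cite[Chapter~5]{Villani} states that
\begin{equation}\label{eq:dual}
\T(\mu,\nu)=\max\{\mu\varphi-\nu\psi:(\varphi,\psi)\text{ feasible}\}.
\end{equation}
In particular, $\T$ is jointly convex. For $s>0$, define the moduli
\[
\tau_\nu(s)=\sup\{\W(\mu,\nu):\TV(\mu,\nu)\le s\},\qquad
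\omega_\nu(s)=\sup\{\W(\mu,\nu):H^2(\mu,\nu)\le s\},
\]
where $\mu$ ranges over $\mathcal P(\X)$. We always have $0<\tau_\nu(s)\le\norm\X s^{1/\rho}$.

\subsection{Probability Inequalities}
If $Y_1,\dots,Y_n$ are independent and nonnegative with mean $1$, then
\begin{equation}\label{eq:feige}
\Pr(Y_1+\dots+Y_n<n+1)\ge p.
\end{equation}
Feige \cite{Feige} proved this with $p=1/13$, and the sharp value $p=1/e$ was obtained in \cite{Fu,NW}. We fix any $p\in[1/13,1/e]$. The sharp value matters only for our numerical examples.

Let $y_1,\dots,y_N$ be i.i.d., and let $\mathcal F$ be a countable class of measurable functions with values in $[-1,1]$ and $\E f(y_1)=0$. Put $Z=\sup_{f\in\mathcal F}\sum_if(y_i)$ and $v=2\E Z+N\sup_{f\in\mathcal F}\E f(y_1)^2$. Talagrand's inequality, in the form of Klein and Rio \cite[Theorems~1.1 and~1.2]{KR}, gives for $x>0$
\begin{equation}\label{eq:KR}
\max\{\Pr(Z\ge\E Z+x),\ \Pr(Z\le\E Z-x)\}\le\exp\Big(-\frac{x^2}{2v+3x}\Big).
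\end{equation}

\section{Theoretical Results}\label{sec:theory}

\subsection{A-Posteriori Probability Bounds}
Let $\D\sim\PP^N$ with $\PP\in\mathcal P(\X)$ unknown. Fix a Borel map $\kappa:\X\to\X$ and set
\[
\Ph=\frac1N\sum_{i=1}^N\delta_{\kappa(x_i)}.
\]
If $\{C_1,\dots,C_M\}$ is a partition of $\X$ and $\kappa$ sends $C_i$ to a representative point $c_i\in C_i$, then $\Ph=\sum_i\pi^{(i)}\delta_{c_i}$ is the clusterized empirical distribution of \cite{FAL}. If $\kappa$ is the identity, then $\Ph=\bar\PP_N$.

Fix $\beta\in(0,1)$. A measurable function $\epsilon':\X^N\to[0,\infty]$ is a \emph{valid bound} if
\[
\nu^N\big(\W(\nu,\Ph)>\epsilon'(\D)\big)\le\beta\qquad\text{for every }\nu\in\mathcal P(\X).
\]
For a partition, \cite[Theorem~3.1]{FAL} states that the following quantity is a valid bound:
\begin{equation}\label{eq:milp}
\emilp(\D)^\rho=\max_{w,\gamma}\sum_{i,j=1}^M\sup_{x\in C_i}\norm{x-c_j}^\rho\,\gamma^{(i,j)}.
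\end{equation}
Here $w$ is a probability vector, and $w^{(i)}$ lies in the Clopper--Pearson interval for $\PP(C_i)$ with error $\beta/(2M)$ on each side. The matrix $\gamma$ is a coupling of $w$ and $\pi$ with $\gamma^{(i,i)}\ge\min\{w^{(i)},\pi^{(i)}\}$ for all $i$.

Our bound has two integer parameters $1\le k\le L\le N/2$. We call $(L,k)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{j=0}^{k-1}\binom Ljp^j(1-p)^{L-j}\le\frac\beta2.
\end{equation}
Split $\D$ into halves of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Let $\Ph_h$ be the empirical distribution of the points $\kappa(x_i)$ from half $h$. Inside each half, fix $L$ disjoint blocks of $n=\lfloor N/(2L)\rfloor$ indices. For $S\subset[L]$ with $|S|=k$, let $\PP_{h,S}$ be the empirical distribution of the $kn$ unclustered samples in the blocks of half $h$ indexed by $S$.

\begin{theorem}[Validity]\label{thm:valid}
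For every admissible $(L,k)$, the quantity $\epsilon(\D)$ defined by
\begin{equation}\label{eq:eps}
\epsilon(\D)^\rho=\sum_{h=1}^2\frac{N_h}N\ \max_{|S|=k}\ \max_{z\in\X}\ \T\Big(\frac{n\,\PP_{3-h,S}+\delta_z}{n+1},\ \Ph_h\Big)
\end{equation}
satisfies $\W(\PP,\Ph)\le\epsilon(\D)$ with probability at least $1-\beta$, for every $\PP\in\mathcal P(\X)$.
\end{theorem}

To describe the size of this bound, put
\[
t=\log(1/\beta),\qquad\eta=t/N,\qquad R(\PP)=q(\PP)+\tau_\PP(\eta),
\]
where $q(\PP)$ is the smallest $a$ with $\PP^N(\W(\PP,\Ph)>a)\le\beta$. Thus $q(\PP)$ is the best fixed radius available to someone who knows $\PP$. The term $\tau_\PP(\eta)\le\norm\X\eta^{1/\rho}$ accounts for changes of $\PP$ that are too small for $N$ samples to exclude.

By the Chernoff bound, the left side of \eqref{eq:adm} is at most $e^{-pL/8}$ whenever $k\le pL/2$. Hence the \emph{default parameters}
\begin{equation}\label{eq:default}
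L=\lceil(8/p)\log(2/\beta)\rceil,\qquad k=\lfloor pL/2\rfloor
\end{equation}
are admissible once $N\ge2L$. For $\beta\le1/100$, they satisfy $L\le120t$ and $L/k\le52$.

\begin{theorem}[Optimality at every distribution]\label{thm:opt}
There is a constant $K_\rho$, depending only on $\rho$, with the following property. Let $\beta\le1/100$, and let $(L,k)$ be admissible with $L\le120t$. Then, for every $\X$, every $\kappa$ and every $\PP\in\mathcal P(\X)$:
\begin{enumerate}
\item[(i)] $\epsilon(\D)\le K_\rho(L/k)R(\PP)$ with probability at least $1-\beta$;
\item[(ii)] each valid bound $\epsilon'$ satisfies $\epsilon'(\D)\ge R(\PP)/K_\rho$ with probability at least $1-\beta-\sqrt\beta$.
\end{enumerate}
In particular, with the default parameters, for each valid bound $\epsilon'$ and each $\PP$,
\[
\PP^N\big(\epsilon(\D)\le52K_\rho^2\,\epsilon'(\D)\big)\ge1-2\sqrt\beta.
\]
\end{theorem}

The competitor $\epsilon'$ may be tailored to $\PP$ and may use unlimited computation. It can be \eqref{eq:milp}, the exact max-min problem or a hierarchical bound as proposed in the conclusion of \cite{FAL}, or any a-priori radius. Part (ii) also shows that both terms of $R(\PP)$ are necessary. We have not optimized $K_\rho$, and our proof gives a large value, but $K_\rho$ plays no role in computing \eqref{eq:eps}.

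The main step of the proof replaces the nonlinear cost $\T(\cdot,\PP)$, at a given scale, by a supremum of centered linear functionals (Lemma~\ref{lem:linear}). The range of these functionals is controlled by $\tau_\PP$ and their variance by $\omega_\PP$. Every valid bound must, in turn, dominate these two moduli up to a constant.

\begin{remark}[Comparison with existing literature]
An empirical transport cost to a fixed distribution overestimates the true cost on average. This is the classical bias of sample average approximation \cite{MMW}, and it was used for Wasserstein distances in \cite{PS}. The usual passage from the mean to high probability, by bounded differences, leaves a term of order $\norm\X\eta^{1/(2\rho)}$ in the radius for every $\PP$. In $R(\PP)$, the excess over the true quantile is at most $\norm\X\eta^{1/\rho}$.

Confidence bounds from extreme values over independent batches appear in \cite{NS,HulC}, and an added extreme observation appears in Gaffke's bound for a mean \cite{Gaffke}. Theorem~\ref{thm:valid} combines these ideas with \eqref{eq:feige}. The proof of Theorem~\ref{thm:opt} borrows localization from \cite{BBM}, a stopping argument from \cite{HJ}, the Hellinger modulus from \cite{DL}, and an entropy bound for conditioned product measures from \cite{Csiszar}.
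\end{remark}

\begin{remark}[Unknown support]
Given the number of samples that fall in a fixed compact set, those samples are i.i.d.\ from $\PP$ conditioned on that set. Both theorems therefore apply to the conditional distributions treated in \cite[Theorem~1]{L2P}, whenever that number is at least $2L$.
\end{remark}

\subsection{Computational Complexity and Further Relaxations}
For fixed $(h,S,z)$, the cost in \eqref{eq:eps} is a finite transport linear program (LP). To discretize $z$, let $\mathcal Z\subset\X$ be a finite set such that every point of $\X$ is within distance $\delta$ of $\mathcal Z$. Define $\epsilon_{\mathcal Z}$ as in \eqref{eq:eps}, but restrict $z$ to $\mathcal Z$ and charge the added atom $(\norm{z-y}+\delta)^\rho$ per unit of mass that it sends to $y$.

\begin{proposition}\label{prop:comp}
The following statements hold for every dataset.
\begin{enumerate}
\item[(i)] $\epsilon\le\epsilon_{\mathcal Z}\le\epsilon+\delta(n+1)^{-1/\rho}$.
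\item[(ii)] Let $\X$ be an axis-parallel cube, let $g=\lfloor(n+1)^{1/d}\rfloor$, and let $\mathcal Z$ consist of the centers of its $g^d\le n+1$ congruent subcubes, with $\delta=\norm\X/(2g)$. Then $\delta(n+1)^{-1/\rho}\le44\,\tau_\PP(\frac1{n+1})$ for every $\PP$.
\item[(iii)] Let $\kappa$ come from a partition. In each LP, merge the samples of each region into one source, whose cost to $c_j$ is the average of their costs. The resulting LPs have at most $M(M+1)$ variables and give a bound $\tilde\epsilon_{\mathcal Z}\ge\epsilon_{\mathcal Z}$. If $\kappa$ sends each point to a nearest representative point, then $\tilde\epsilon_{\mathcal Z}\le3\epsilon_{\mathcal Z}$.
\end{enumerate}
\end{proposition}

Under the assumptions of Theorem~\ref{thm:opt}, we have $\tau_\PP(\frac1{n+1})\le240\rho R(\PP)$; see \eqref{eq:atom}. On a cube of any dimension, the guarantees of both theorems are therefore attained, with a larger $K_\rho$, by solving at most $2(n+1)\binom Lk$ LPs with no integer variables.

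The parameter $k$ trades time for tightness. Take $L$ as in \eqref{eq:default} and $k=\max\{1,\lfloor\theta L\rfloor\}$, where $0<\theta\le p/2$. Then $L/k\le2/\theta$ and $\binom Lk\le\max\{L,\beta^{-120\theta\log(e/\theta)}\}$. Thus, for any fixed $s>0$, $O(N\beta^{-s})$ LPs give optimality up to a factor depending only on $\rho$ and $s$. With $k=1$, $O(N)$ LPs give optimality up to a factor $O(K_\rho^2\log(1/\beta))$. For $\beta=10^{-6}$ and $p=1/e$, the pair $(32,1)$ is admissible, so a one-point set $\mathcal Z$ gives a valid bound from $64$ LPs.

\subsection{Convergence Guarantees}
When $M$ is small compared with $N$, the bound recovers the realized error with leading constant one.

\begin{proposition}\label{prop:conv}
For any partition into $M$ regions and any $\PP$, with probability at least $1-\beta$,
\[
\epsilon(\D)^\rho\le\T(\PP,\Ph)+\norm\X^\rho\left(\sqrt{\frac M{kn}}+\sqrt{\frac{2\log\big(4\binom Lk/\beta\big)}{kn}}+\frac1{n+1}\right).
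\]
\end{proposition}

For fixed $\beta$, $L$ and $k$, the excess tends to zero whenever $M=o(N)$, with no condition on the regions. In contrast, taking $w=\pi$ in \eqref{eq:milp} gives $\emilp^\rho\ge\sum_i\pi^{(i)}\sup_{x\in C_i}\norm{x-c_i}^\rho$. For a fixed partition, the limit of $\T(\PP,\Ph)$ is at most $\int\norm{x-\kappa(x)}^\rho d\PP$. The MILP therefore keeps a positive gap, unless the mass of every region lies at maximal distance from its representative point.

\section{Partition Construction}\label{sec:partition}

The partition in \cite{FAL} must be learned on a separate dataset. This can now be avoided. Compute $\epsilon$ with $\kappa$ equal to the identity. By Theorem~\ref{thm:valid} and the triangle inequality, with probability at least $1-\beta$,
\[
\W(\PP,\nu)\le\W(\bar\PP_N,\nu)+\epsilon(\D)\le\W(\PP,\nu)+2\epsilon(\D)\qquad\text{for all }\nu\in\mathcal P(\X).
\]
The middle term thus bounds the error of any distribution $\nu$ learned from $\D$, including one whose support size is tuned on $\D$. Its slack is at most $2\epsilon(\D)$, which has order $R(\PP)$ for the default parameters. The next result shows that no learning method can guarantee an error of smaller order, even if it is told that the truth lies within $R(\PP)$ of $\PP$.

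\begin{theorem}\label{thm:minimax}
Let $\kappa$ be the identity, $\beta\le1/100$ and $N\ge2t$. For $\PP\in\mathcal P(\X)$, let $\mathbb B=\{\nu\in\mathcal P(\X):\W(\nu,\PP)\le R(\PP)\}$. There is a constant $K'_\rho$, depending only on $\rho$, such that:
\begin{enumerate}
\item[(i)] $R(\nu)\le K'_\rho R(\PP)$ for all $\nu\in\mathbb B$;
\item[(ii)] for every measurable estimator $\widetilde\PP:\X^N\to\mathcal P(\X)$, there is $\nu\in\mathbb B$ with
\[
\nu^N\big(\W(\nu,\widetilde\PP)>R(\PP)/K'_\rho\big)>\beta.
\]
\end{enumerate}
\end{theorem}

The closest earlier result is due to Feldman et al.\ \cite{FMST}. They prove instance optimality of estimators for $\rho=1$, up to polylogarithmic factors, over neighborhoods defined by bounded density ratios. Since the neighborhoods differ, neither result contains the other.

\section{Comparison with the State-of-the-art}\label{sec:compare}

\subsection{Rates}
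Theorem~\ref{thm:opt} shows that our bound is rarely more than a constant times \eqref{eq:milp}. In the other direction, the ratio can grow polynomially in $N$.

\begin{proposition}\label{prop:sep}
Let $\PP$ be uniform on $\X=[0,1]^d$ with the Euclidean norm, where $d\ge\max\{3,\rho\}$, and let $\beta\le1/100$. There are positive constants $c=c(d,\rho)$ and $K=K(d,\rho,\beta)$ such that:
\begin{enumerate}
\item[(i)] for every $M$, partition and choice of representative points, $\emilp(\D)\ge cN^{-1/(d+2\rho)}$ with probability at least $1-\beta$;
\item[(ii)] for the partition into $\lfloor N^{1/d}\rfloor^d$ congruent cubes and the default parameters, $\epsilon(\D)\le KN^{-1/d}$ with probability at least $1-\beta$.
\end{enumerate}
\end{proposition}

By a volume argument, every distribution with at most $N$ atoms is at distance at least of order $N^{-1/d}$ from $\PP$, so the rate in (ii) is exact. The a-priori bound used as the baseline in \cite{FAL} contains the term $\norm\X(2\eta)^{1/(2\rho)}$. It too is polynomially larger than ours when $d<2\rho$.

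\subsection{A Finite-Sample Example}
We report no simulations, but some benchmarks of \cite{FAL} can be evaluated by hand. Let $\rho=1$ and $\X=[-\frac12,\frac12]^d$ with the Euclidean norm. Let $\PP$ be uniform on the centered cube of side $\phi=0.04^{1/d}$. Take $N=10^4$, $\beta=10^{-6}$, $(L,k)=(32,1)$, and a single region with $c_1=0$, so that $n=156$.

The sum of the squared norms in a block consists of $nd$ independent terms in $[0,\phi^2/4]$ with mean $\phi^2/12$. Hoeffding's inequality for each of the $64$ blocks, followed by the Cauchy--Schwarz inequality, gives
\[
\epsilon(\D)\le\phi\bigg(\frac d{12}+\frac14\sqrt{\frac{d\log(64/\beta)}{312}}\bigg)^{1/2}+\frac{\sqrt d}{314}
\]
with probability at least $1-\beta$. The table compares this value with those reported in \cite[Table~A1]{FAL}, where $M$ was optimized. The example is simple, but it shows that the gain does not require a large $N$.

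\begin{center}
\begin{tabular}{ccccc}\hline
$d$&Ours, $N=10^4$&MILP, $N=10^4$&MILP, $N=10^6$&A-priori, $N=10^4$\\\hline
$10$&$\le0.75$&$1.147$&$0.796$&$2.445$\\
$50$&$\le2.04$&$3.318$&$2.752$&$11.841$\\
$100$&$\le2.93$&$4.741$&$4.319$&$18.583$\\\hline
\end{tabular}
\end{center}

\section{Conclusion}

The smallest Wasserstein error of $\Ph$ that can be certified from $N$ samples of $\PP$ is $R(\PP)$, up to a factor depending only on $\rho$, and \eqref{eq:eps} attains it without knowledge of $\PP$. The comparison with other bounds holds up to this factor and with high probability; we do not claim that \eqref{eq:eps} is below \eqref{eq:milp} on every dataset. Two questions remain open. One is the best value of $K_\rho$. The other is whether a constant factor can be achieved in time polynomial in $N$ and $\log(1/\beta)$, in place of our arbitrarily small power of $1/\beta$.

\section{Appendix}

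We prove the two main theorems first, then Theorem~\ref{thm:minimax}, which uses the same lemmas, and finally the three propositions.

\subsection{Proof of Theorem~\ref{thm:valid}}
We use Feige's inequality in the following form.

\begin{lemma}\label{lem:feige}
Let $\xi_1,\dots,\xi_n$, $n\ge0$, be i.i.d.\ copies of an integrable variable $\xi\le u$. Then $\sum_i\xi_i+u\ge(n+1)\E\xi$ with probability at least $p$.
\end{lemma}
\begin{proof}
The claim is trivial if $n=0$ or $u=\E\xi$. Otherwise, apply \eqref{eq:feige} to $Y_i=(u-\xi_i)/(u-\E\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The maxima in \eqref{eq:eps}, and the costs $\T(\PP,\Ph_h)$ and $\T(\PP,\Ph)$, are continuous functions of $(x_i,\kappa(x_i))_{i\le N}$. Hence they are measurable.

Condition on half $h$, which fixes $\Ph_h$. Let $(\varphi,\psi)$ attain \eqref{eq:dual} for $(\PP,\Ph_h)$, and let $z$ maximize $\varphi$. Call a block $B$ of the other half \emph{good} if
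\[
\sum_{i\in B}\varphi(x_i)+\varphi(z)\ge(n+1)\PP\varphi.
\]
The blocks are independent, and each is good with probability at least $p$ by Lemma~\ref{lem:feige}. By \eqref{eq:adm}, with probability at least $1-\beta/2$ there is a set $S$ of $k$ good blocks. For this set,
\[
\T\Big(\frac{n\PP_{3-h,S}+\delta_z}{n+1},\Ph_h\Big)\ge\frac{n\PP_{3-h,S}\varphi+\varphi(z)}{n+1}-\Ph_h\psi\ge\PP\varphi-\Ph_h\psi=\T(\PP,\Ph_h).
\]
So, with probability at least $1-\beta$, the $h$-th maximum in \eqref{eq:eps} is at least $\T(\PP,\Ph_h)$ for both values of $h$. Convexity gives $\T(\PP,\Ph)\le\sum_h\frac{N_h}N\T(\PP,\Ph_h)$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
In this subsection and the next, $\beta\le1/100$ and $N\ge2t$, so that $t>4$ and $\eta\le1/2$. In Theorem~\ref{thm:opt}, the condition $N\ge2t$ is automatic, because \eqref{eq:adm} gives $e^{-L}\le(1-p)^L\le\beta$. We write $A\lesssim B$ if $A\le KB$ for a constant $K$ depending only on $\rho$.

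We need five lemmas. The first collects properties of the moduli.

\begin{lemma}\label{lem:moduli}
Let $\mu,\nu\in\mathcal P(\X)$, $\lambda\in(0,1]$, $s>0$ and $K\ge1$. Then:
\begin{enumerate}
\item[(a)] $\W(\mu,\nu)\le(\rho/\lambda)\,\W((1-\lambda)\nu+\lambda\mu,\nu)$;
\item[(b)] $\tau_\nu(Ks)\le\rho K\tau_\nu(s)$, $\ \omega_\nu(Ks)\le\rho K\omega_\nu(s)$, and $\tau_\nu(s)\le\omega_\nu(2s)$;
\item[(c)] $\tau_\mu(s)\le\tau_\nu(s)+2\W(\mu,\nu)$ and $\omega_\mu(s)\le6\rho\,\omega_\nu(s)+5\W(\mu,\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\mu_\lambda=(1-\lambda)\nu+\lambda\mu$. By convexity,
\[
\W(\mu,\mu_\lambda)\le(1-\lambda)^{1/\rho}\W(\mu,\nu)\le(1-\lambda/\rho)\W(\mu,\nu).
\]
Insert this in $\W(\mu,\nu)\le\W(\mu,\mu_\lambda)+\W(\mu_\lambda,\nu)$.

(b) Use (a) with $\lambda=1/K$, and the convexity of $\TV$ and $H^2$. The last inequality follows from $H^2\le2\TV$.

(c) Let $\Gamma$ be the Markov kernel of an optimal coupling from $\mu$ to $\nu$. If $\TV(\mu',\mu)\le s$, put $\nu'=(\mu\wedge\mu')\Gamma+(\mu'-\mu\wedge\mu')$. Then $\TV(\nu',\nu)\le s$ and $\T(\mu',\nu')\le\T(\mu,\nu)$. The triangle inequality along $\mu,\nu,\nu',\mu'$ gives the first claim.

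Now let $H^2(\mu',\mu)\le s$. Let $f,f'$ be the densities of $\mu,\mu'$ with respect to $\mu+\mu'$, and let $A=\{f'\le4f\}$. Off $A$ we have $(\sqrt{f'}-\sqrt f)^2\ge f$, so $\mu(A^c)\le s$. Let $\Gamma'$ agree with $\Gamma$ on $A$ and leave the points of $A^c$ fixed, and put $\nu'=\mu'\Gamma'$. Then $\T(\mu',\nu')\le4\T(\mu,\nu)$. Since $\TV(\mu\Gamma',\nu)\le s$,
\[
H(\nu',\nu)\le H(\mu'\Gamma',\mu\Gamma')+H(\mu\Gamma',\nu)\le\sqrt s+\sqrt{2s}\le\sqrt{6s}.
\]
The same triangle inequality and (b) give the second claim.
\end{proof}

The second lemma linearizes the transport cost at a scale $a$.

\begin{lemma}\label{lem:linear}
Let $\tau_\nu(\eta)\le a$, and put $r=a^\rho$ and $b=2r/\eta$. There is a countable class $\G\ni0$ of continuous functions such that each $g\in\G$ has $\nu g=0$ and $\max g-\min g\le b$, and belongs to a feasible pair $(g,g')$ with $\nu g'\le r$. Moreover, $\Phi(\mu)=\sup_{g\in\G}\mu g$ satisfies, for all $\mu\in\mathcal P(\X)$ and $K\ge0$,
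\begin{align}
\W(\mu,\nu)\le a\ &\Longrightarrow\ \Phi(\mu)\le2r,\label{eq:lin1}\\
\Phi(\mu)\le Kr\ &\Longrightarrow\ \W(\mu,\nu)\le\rho(K+2)a.\label{eq:lin2}
\end{align}
\end{lemma}

We call $(\G,\Phi,r,b)$ the \emph{linearization at $(\nu,a)$}. Note that $|g|\le b\le Nr/2$ for $g\in\G$, and that the same formula defines $\Phi$ as a sublinear function of finite measures.

\begin{proof}
Let $\G_0$ be the set of all continuous $g$ with the listed properties. Let $\G$ be a countable subset that contains $0$ and is dense in $\G_0$ for the uniform norm. Both classes define the same $\Phi$. By \eqref{eq:dual}, $\mu g\le\T(\mu,\nu)+\nu g'$, which proves \eqref{eq:lin1}.

We claim that every feasible pair $(\varphi,\psi)$ with $\nu(\psi-\varphi)\le r$ satisfies
\begin{equation}\label{eq:claim}
(\mu-\nu)\varphi\le\Phi(\mu)+2r.
\end{equation}
Choose $u$ with $\nu(\varphi<u)\le\eta\le\nu(\varphi\le u)$. Form $\nu'$ from $\nu$ by moving mass $\eta$ to a maximizer of $\varphi$, taking all the mass of $\{\varphi<u\}$ and the remainder from $\{\varphi=u\}$. Then $\TV(\nu',\nu)\le\eta$, and so
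\begin{equation}\label{eq:clip}
\eta(\max\varphi-u)+\nu(u-\varphi)_+=(\nu'-\nu)\varphi\le\T(\nu',\nu)+\nu(\psi-\varphi)\le2r.
\end{equation}
Put $\tilde\varphi=\max\{\varphi,u\}$ and $\tilde\psi=\max\{\psi,u\}$. This pair is feasible, because $\tilde\varphi(x)-\tilde\psi(y)\le(\varphi(x)-\psi(y))_+$. Also $0\le\tilde\psi-\tilde\varphi\le\psi-\varphi$. By \eqref{eq:clip}, $\max\tilde\varphi-\min\tilde\varphi\le b$ and $\nu(\tilde\varphi-\varphi)\le2r$. Hence $g=\tilde\varphi-\nu\tilde\varphi$ lies in $\G_0$, with $g'=\tilde\psi-\nu\tilde\varphi$, and $(\mu-\nu)\varphi\le\mu g+2r$. This proves \eqref{eq:claim}.

Suppose that $\Phi(\mu)\le Kr$, and put $\lambda=1/(K+2)$. Let $(\varphi,\psi)$ be any feasible pair, and let $\Delta=\nu(\psi-\varphi)\ge0$. Multiplying the pair by $r/\max\{r,\Delta\}\le1$ keeps it feasible, so \eqref{eq:claim} gives $\lambda(\mu-\nu)\varphi\le\max\{r,\Delta\}$. Therefore
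\[
((1-\lambda)\nu+\lambda\mu)\varphi-\nu\psi=\lambda(\mu-\nu)\varphi-\Delta\le r.
\]
By \eqref{eq:dual}, $\W((1-\lambda)\nu+\lambda\mu,\nu)\le a$. Lemma~\ref{lem:moduli}(a) now gives \eqref{eq:lin2}.
\end{proof}

The third lemma extends a bound on one quantile to higher confidence, fewer samples and nearby distributions.

\begin{lemma}\label{lem:transfer}
Suppose that $\tau_\nu(\eta)\le a$, $\Pr(\W(\bar\nu_N,\nu)>a)\le\beta$ and $\W(\mu,\nu)\le a$. Then, for all integers $1\le\ell\le N$ and $j\ge1$,
\[
\Pr\big(\W(\bar\mu_\ell,\mu)>70\rho^2j(N/\ell)a\big)\le\beta^{j/5}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: from $\nu$ to $\mu$.} Use the linearization at $(\nu,a)$. Draw i.i.d.\ pairs $(x_i,y_i)$, $i\in[N]$, from an optimal coupling of $\mu$ and $\nu$. Put $D_i=\norm{x_i-y_i}^\rho$, so that $\E D_i\le r$. Call $i$ \emph{long} if $D_i>r/\eta$, and \emph{short} otherwise.

If $\zeta_i\in[0,1]$ are i.i.d.\ with mean at most $\eta$, then $\E e^{\zeta_i}\le e^{(e-1)\eta}$, and hence $\Pr(\sum_{i\le N}\zeta_i>et)\le e^{-t}=\beta$. Apply this to the indicator that $i$ is long, and to $\eta D_i/r$ times the indicator that $i$ is short. Together with \eqref{eq:lin1}, this shows that with probability at least $1-3\beta$,
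\[
\#\{i\text{ long}\}\le et,\qquad\frac1N\sum_{i\text{ short}}D_i\le er,\qquad\Phi(\bar\nu_N)\le2r.
\]
Let $\mu'$ be the empirical distribution that uses $x_i$ for long $i$ and $y_i$ for short $i$. On the event above, $\W(\bar\mu_N,\mu')\le ea$ and $\Phi(\mu')\le2r+etb/N\le8r$. By \eqref{eq:lin2}, $\W(\mu',\nu)\le10\rho a$. The triangle inequality gives
\begin{equation}\label{eq:step1}
\Pr\big(\W(\bar\mu_N,\mu)>14\rho a\big)\le3\beta.
\end{equation}

\emph{Step 2: a maximal inequality.} By Lemma~\ref{lem:moduli}(c), $\tau_\mu(\eta)\le3a$. From now on, let $(\G,\Phi,r,b)$ be the linearization at $(\mu,14\rho a)$. Let $x_1,x_2,\dots$ be i.i.d.\ from $\mu$, and put
\[
\Sigma_i=\delta_{x_1}+\dots+\delta_{x_i},\qquad\sigma=\inf\{i:\Phi(\Sigma_i)>2Nr+b\}.
\]
On $\{\sigma=i\}$ with $i\le N$, take the first $g$ in an enumeration of $\G$ with $\Sigma_ig>2Nr+b$. Given $x_1,\dots,x_i$, Lemma~\ref{lem:feige} shows that $(\Sigma_N-\Sigma_i)g\ge-b$ with probability at least $p$. In that case $\Phi(\bar\mu_N)>2r$. By \eqref{eq:lin1} and \eqref{eq:step1},
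\[
\Pr(\sigma\le N)\le3\beta/p\le39\beta\le\beta^{1/5}.
\]

\emph{Step 3: iteration.} Restart the sum after time $\sigma$, and repeat. This cuts the sequence into i.i.d.\ epochs. The probability that $j$ epochs end by time $\ell$ is at most $\Pr(\sigma\le N)^j\le\beta^{j/5}$. One sample increases $\Phi$ by at most $b$, so the sum over an epoch, or over an initial part of one, has $\Phi\le2Nr+2b\le3Nr$. If fewer than $j$ epochs end by time $\ell$, sublinearity gives $\Phi(\bar\mu_\ell)\le3j(N/\ell)r$. By \eqref{eq:lin2}, $\W(\bar\mu_\ell,\mu)\le5\rho j(N/\ell)\cdot14\rho a$.
\end{proof}

The last two lemmas are used for the lower bound. The first of them says that, above the Hellinger modulus, a bound that holds with probability more than $\beta$ also holds, up to a constant, with probability $1-\beta$.

\begin{lemma}\label{lem:conc}
Let $\omega_\nu(2\eta)\le a$, and take the linearization at $(\nu,a)$, which exists by Lemma~\ref{lem:moduli}(b). If $\Pr(\Phi(\bar\nu_N)\le Kr)>\beta$, then
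\[
\Pr\big(\W(\bar\nu_N,\nu)>\rho(3K+58)a\big)\le\beta.
\]
\end{lemma}
\begin{proof}
Let $g\in\G$ have $s=(\nu g^2)^{1/2}>0$, and put $\lambda=\min\{1/b,\sqrt\eta/s\}$. Then $\nu'=(1+\lambda g)\nu$ is a probability distribution with $H^2(\nu',\nu)\le\lambda^2s^2\le\eta$. By \eqref{eq:lin1}, $\lambda s^2=\nu'g\le2r=b\eta$. For either value of $\lambda$, this gives $s^2\le b^2\eta$.

Apply \eqref{eq:KR} to the class $\G/b$. Then $Z=t\Phi(\bar\nu_N)/(2r)$ and $v\le2\E Z+t$. For $x=\sqrt{2vt}+3t$, we have $x^2\ge t(2v+3x)$ and
\[
x\le2\sqrt{t\,\E Z}+(\sqrt2+3)t\le\tfrac12\E Z+7t.
\]
So each of the events $\{Z\le\frac12\E Z-7t\}$ and $\{Z\ge\frac32\E Z+7t\}$ has probability at most $\beta$. By assumption $\Pr(Z\le Kt/2)>\beta$, which forces $\E Z\le(K+14)t$. Therefore, with probability at least $1-\beta$, we have $Z\le(\frac32K+28)t$, that is, $\Phi(\bar\nu_N)\le(3K+56)r$. Conclude by \eqref{eq:lin2}.
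\end{proof}

\begin{lemma}\label{lem:two}
Let $H^2(\PP,\PP')\le\eta/8$ and $\nu=(\PP+\PP')/2$. If $\nu^N(A)\le\beta$, then $\PP^N(A)\le\sqrt\beta$.
\end{lemma}
\begin{proof}
The density $f=d\PP/d\nu$ lies in $[0,2]$, and $d\PP'/d\nu=2-f$. Since $\sqrt f+\sqrt{2-f}\le2$, we have $|f-1|\le|\sqrt f-\sqrt{2-f}|$. Hence $\nu(f-1)^2\le\eta/8$, and
\[
\nu f^3=1+3\nu(f-1)^2+\nu(f-1)^3\le1+\eta/2.
\]
H\"older's inequality gives $\PP^N(A)\le\beta^{2/3}(\nu f^3)^{N/3}\le\beta^{2/3}e^{t/6}=\sqrt\beta$.
\end{proof}

We can now prove the main theorem. Write $R=R(\PP)$, and let $\QQ$ be the law of $\kappa(x_1)$. Then $\Ph$ is distributed as $\bar\QQ_N$, and $\Ph_h$ as $\bar\QQ_{N_h}$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}(i)]
Take the linearization at $(\PP,R)$. By \eqref{eq:lin1}, $\Phi(\Ph)\le2r$ with probability at least $1-\beta$. Fix $g\in\G$. Lemma~\ref{lem:feige}, with $\xi_i=g(\kappa(x_i))$ and $u=\QQ g+b$, gives $\Ph g\ge\QQ g-b/N$ with probability at least $p>\beta$. The two events intersect, so $\QQ g\le3r$. By \eqref{eq:lin2},
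\[
\W(\PP,\QQ)\le5\rho R.
\]
Lemma~\ref{lem:moduli}(c) then gives $\tau_\QQ(\eta)\le11\rho R$, and the triangle inequality gives $\Pr(\W(\Ph,\QQ)>6\rho R)\le\beta$. So Lemma~\ref{lem:transfer} applies with $\nu=\QQ$ and $a=11\rho R$, both for $\mu=\PP$ and for $\mu=\QQ$.

Apply it with $j=425$ to every $\PP_{h,S}$ and to both $\Ph_h$. Since $n\ge N/(4L)$ and $N_h\ge N/3$, the ratio $N/\ell$ is always at most $4L/k$. There are at most $2^{L+2}\le\beta^{-84}$ applications, each failing with probability at most $\beta^{85}$. Hence, with probability at least $1-\beta$,
\[
\max_{h,S}\W(\PP_{h,S},\PP)+\max_h\W(\Ph_h,\QQ)\lesssim(L/k)R.
\]
By convexity and the triangle inequality through $(n\PP+\delta_z)/(n+1)$, $\PP$ and $\QQ$,
\[
\epsilon(\D)\le\max_{h,S}\W(\PP_{h,S},\PP)+\tau_\PP\Big(\frac1{n+1}\Big)+\W(\PP,\QQ)+\max_h\W(\QQ,\Ph_h).
\]
Finally, $1/(n+1)\le2L/N\le240\eta$, so Lemma~\ref{lem:moduli}(b) gives
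\begin{equation}\label{eq:atom}
\tau_\PP\Big(\frac1{n+1}\Big)\le240\rho R.
\end{equation}
Together these estimates prove (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(ii)]
Let $a>0$ satisfy $\PP^N(\epsilon'\le a)>\beta+\sqrt\beta$. It suffices to show that $R\lesssim a$. Since $\epsilon'$ is valid at $\PP$, the event
\[
E=\{\W(\PP,\Ph)\le\epsilon'(\D)\le a\}
\]
has $\PP^N(E)>\sqrt\beta$.

\emph{Step 1: the moduli at $\PP$.} Let $H^2(\PP,\PP')\le\eta/8$ and $\nu=(\PP+\PP')/2$. By validity at $\nu$ and Lemma~\ref{lem:two}, $\PP^N(\W(\nu,\Ph)>\epsilon')\le\sqrt\beta$. So some dataset in $E$ has $\W(\nu,\Ph)\le a$, and therefore $\W(\PP,\nu)\le2a$. Lemma~\ref{lem:moduli}(a) gives $\W(\PP,\PP')\le4\rho a$. Thus $\omega_\PP(\eta/8)\le4\rho a$, and by Lemma~\ref{lem:moduli}(b),
\begin{equation}\label{eq:omega}
\tau_\PP(\eta)\le\omega_\PP(2\eta)\le64\rho^2a.
\end{equation}

\emph{Step 2: the clustering error.} Let $\Pi$ be $\PP^N$ conditioned on $E$, with marginals $\Pi_1,\dots,\Pi_N$. Let $\QQ_E$ be the mean of $\Ph$ under $\Pi$, that is, the image of $\frac1N\sum_i\Pi_i$ under $\kappa$. By \eqref{eq:dual}, $\T(\PP,\QQ_E)\le\E_\Pi\T(\PP,\Ph)\le a^\rho$. Relative entropy with respect to a product measure is superadditive, so
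\[
H^2(\QQ_E,\QQ)\le\KL(\QQ_E\|\QQ)\le\frac1N\sum_i\KL(\Pi_i\|\PP)\le\frac{\KL(\Pi\|\PP^N)}N=\frac1N\log\frac1{\PP^N(E)}\le\eta.
\]
By Lemma~\ref{lem:moduli}(c) and \eqref{eq:omega}, $\W(\QQ_E,\QQ)\le\omega_{\QQ_E}(\eta)\lesssim a$. Hence $\W(\PP,\QQ)\lesssim a$. A second use of Lemma~\ref{lem:moduli}(c) gives $\omega_\QQ(2\eta)\lesssim a$.

\emph{Step 3: the quantile.} Put $a_1=\max\{\omega_\QQ(2\eta),\,a+\W(\PP,\QQ)\}\lesssim a$, and take the linearization at $(\QQ,a_1)$. On $E$ we have $\W(\Ph,\QQ)\le a_1$, and so $\Phi(\Ph)\le2r$. Since $\PP^N(E)>\beta$, Lemma~\ref{lem:conc} shows that $\W(\Ph,\QQ)\le64\rho a_1$ with probability at least $1-\beta$. Therefore $q(\PP)\le\W(\PP,\QQ)+64\rho a_1\lesssim a$. With \eqref{eq:omega}, this gives $R\lesssim a$.

The last statement of the theorem follows from (i) and (ii), since $2\beta+\sqrt\beta\le2\sqrt\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
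\begin{proof}
Write $R=R(\PP)$. For $\nu\in\mathbb B$, Lemma~\ref{lem:moduli}(c) gives $\tau_\nu(\eta)\le3R$. Lemma~\ref{lem:transfer}, used from $\PP$ to $\nu$ with $a=R$, $\ell=N$ and $j=5$, gives $q(\nu)\le350\rho^2R$. This proves (i).

For (ii), suppose that $a>0$ satisfies $\nu^N(\W(\nu,\widetilde\PP)>a)\le\beta$ for all $\nu\in\mathbb B$. We show that $R\lesssim a$, and we may assume that $2a<R$.

Let $H^2(\PP,\PP')\le\eta/8$, and put $\nu_s=\PP+\frac s2(\PP'-\PP)$ for $s\in[0,1]$. If $\nu_s\in\mathbb B$, then by Lemma~\ref{lem:two} the estimate $\widetilde\PP$ is within $a$ of both $\PP$ and $\nu_s$ with $\PP^N$-probability at least $1-\beta-\sqrt\beta>0$. So the continuous function $s\mapsto\W(\nu_s,\PP)$ avoids the interval $(2a,R]$. It starts at $0$, and hence stays at most $2a$. As in \eqref{eq:omega}, we obtain $\omega_\PP(2\eta)\le a_1:=64\rho^2a$. Take the linearization at $(\PP,a_1)$.

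We now use the classical device of a distribution with random support. Draw $u=(u_1,\dots,u_{2N})\sim\PP^{2N}$, and let $\nu_u$ be its empirical distribution. By convexity over the two halves of $u$, we have $\nu_u\in\mathbb B$ with probability at least $1-2\beta$. Independently, draw $J_1,\dots,J_N$ i.i.d.\ uniform on $[2N]$, and run the estimator on $(u_{J_1},\dots,u_{J_N})$. Given $u$, this dataset has law $\nu_u^N$. Thus $\Pr(\W(\nu_u,\widetilde\PP)>a)\le3\beta$.

Choose, as a function of $J$, a set $A\subset[2N]$ of size $N$ that contains every $J_i$. Obtain $u'$ from $u$ by redrawing the entries outside $A$ from $\PP$. The pair $(u',J)$ has the law of $(u,J)$ and produces the same dataset. Hence
\begin{equation}\label{eq:uu}
\Pr\big(\T(\nu_u,\nu_{u'})>r\big)\le\Pr\big(\W(\nu_u,\nu_{u'})>2a\big)\le6\beta.
\end{equation}
We can write $\nu_u=(\mu_0+\mu_1)/2$ and $\nu_{u'}=(\mu_0+\mu_2)/2$, where $\mu_0,\mu_1,\mu_2$ are independent copies of $\bar\PP_N$.

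Condition on $\mu_1$, and suppose that $\mu_1g>7r$ for some $g\in\G$, with partner $g'$. By \eqref{eq:dual},
\[
2\T(\nu_u,\nu_{u'})\ge\mu_1g+\big[\mu_0(g-g')-\mu_2g'\big].
\]
The bracket is an average of $N$ i.i.d.\ variables with mean $-2\PP g'\ge-2r$. They are at most $b$, because $g'\ge g\ge-b$. By Lemma~\ref{lem:feige}, with probability at least $p$ the bracket is at least $-(2(N+1)r+b)/N\ge-5r$, and then $\T(\nu_u,\nu_{u'})>r$.

By \eqref{eq:uu}, it follows that $\Pr(\Phi(\mu_1)>7r)\le6\beta/p\le0.78$. So Lemma~\ref{lem:conc} applies with $K=7$, and gives $q(\PP)\le79\rho a_1$. Since also $\tau_\PP(\eta)\le a_1$, we conclude that $R\lesssim a$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}
\begin{proof}
Put $\alpha=1/(n+1)$.

(i) If $z'\in\mathcal Z$ is within $\delta$ of $z$, then $\norm{z-y}\le\norm{z'-y}+\delta$ for all $y$. This gives the first inequality. Adding $\delta$ to the distance traveled by a mass $\alpha$ increases the $\rho$-th root of the cost of a plan by at most $\delta\alpha^{1/\rho}$, by Minkowski's inequality. The same inequality for the weighted sum over $h$ gives the second.

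(ii) By scaling and translation, let $\X=[0,1]^d$, so that $\norm\X=d^{1/m}$. Put $s=\norm\X\alpha^{1/d}/(4e)$. Since $g\ge\alpha^{-1/d}/2$, we have $\delta\le4es$. A ball of radius $s$ lies in an $L_1$-ball of radius $sd/\norm\X$, so its volume is at most
\[
\frac{(2sd/\norm\X)^d}{d!}\le\Big(\frac{2es}{\norm\X}\Big)^d\le\frac\alpha2.
\]
A maximal $s$-separated subset of $\X$ therefore has at least $2/\alpha$ points. The open balls of radius $s/2$ around them are disjoint, so one of them, centered at $z$, has $\PP$-mass at most $\alpha/2$. Every coupling of $(1-\alpha)\PP+\alpha\delta_z$ and $\PP$ moves mass at least $\alpha/2$ from $z$ out of this ball. Hence
\[
\tau_\PP(\alpha)\ge\frac s2\Big(\frac\alpha2\Big)^{1/\rho}\ge\frac{\delta\alpha^{1/\rho}}{16e}\ge\frac{\delta\alpha^{1/\rho}}{44}.
\]

(iii) A merged plan, split equally among the samples of each region, is an unmerged plan with the same cost. This gives $\tilde\epsilon_{\mathcal Z}\ge\epsilon_{\mathcal Z}$.

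Conversely, aggregate an optimal unmerged plan by region, leaving the added atom unchanged. Let $(x,y)$ be drawn from the normalized sample part of the unmerged plan. Given $(x,y)$, let $x'$ be uniform among the samples in the region of $x$. The sample part of the aggregated plan has normalized cost $\E\norm{x'-y}^\rho$, and
\[
\norm{x'-y}\le\norm{x'-\kappa(x')}+\norm{\kappa(x)-x}+\norm{x-y}.
\]
The point $x'$ has the law of $x$. Also $\norm{x-\kappa(x)}\le\norm{x-y}$, because $y$ is a representative point. Minkowski's inequality gives $\E\norm{x'-y}^\rho\le3^\rho\E\norm{x-y}^\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conv}}
\begin{proof}
Scale so that $\norm\X=1$, and put $\ell=kn\le N_1$. We use two elementary facts. First, $|\T(\mu,\nu)-\T(\mu',\nu)|\le\TV(\mu,\mu')$, as one sees by keeping an optimal plan on $\mu\wedge\mu'$. Second, if $\nu$ has at most $M$ atoms, then $\E\,\TV(\bar\nu_\ell,\nu)\le\frac12\sqrt{M/\ell}$ by the Cauchy--Schwarz inequality.

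Condition on half $h$. Move each sample of $\PP_{3-h,S}$ independently with the kernel of an optimal coupling from $\PP$ to $\Ph_h$. The images are i.i.d.\ from $\Ph_h$, so the two facts give
\[
\E\,\T(\PP_{3-h,S},\Ph_h)\le\T(\PP,\Ph_h)+\tfrac12\sqrt{M/\ell}.
\]
Changing one sample changes this cost by at most $1/\ell$. Put
\[
u=\frac12\sqrt{\frac M\ell}+\sqrt{\frac{\log\big(4\binom Lk/\beta\big)}{2\ell}},
\]
and let $\QQ$ be the law of $\kappa(x_1)$. By McDiarmid's inequality and a union bound, with probability at least $1-\beta$ we have, for all $h$ and $S$,
\[
\T(\PP_{3-h,S},\Ph_h)\le\T(\PP,\Ph_h)+u,\qquad\TV(\Ph_h,\QQ)\le u.
\]
On this event, $\sum_h\frac{N_h}N\TV(\Ph_h,\Ph)=\frac{2N_1N_2}{N^2}\TV(\Ph_1,\Ph_2)\le u$. Apply the first fact to remove the added atom and to replace $\Ph_h$ by $\Ph$. This gives $\epsilon^\rho\le\T(\PP,\Ph)+2u+1/(n+1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}
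\begin{proof}
(i) We first bound the Clopper--Pearson intervals from the inside. A binomial distribution with integer mean has that mean as a median. So both tails at the observed count have probability at least $1/2$ under the parameter $\pi^{(i)}$, and the $i$-th interval contains $\pi^{(i)}$.

Put $s_i=\frac14\sqrt{\pi^{(i)}/N}$, and suppose that $0<\pi^{(i)}\le1/2$. Then $s_i\le\pi^{(i)}/4$. By Pinsker's inequality and $\KL\le\chi^2$, changing the parameter by $\pm s_i$ changes the binomial distribution in total variation by at most
\[
\bigg(\frac{Ns_i^2}{2\pi^{(i)}(1-\pi^{(i)})}\bigg)^{1/2}\le\frac14.
\]
Both tails remain at least $1/4>\beta/(2M)$, so the interval contains $[\pi^{(i)}-s_i,\pi^{(i)}+s_i]$. This also holds trivially when $\pi^{(i)}=0$.

Write $u=\emilp(\D)$, and work on the event $\W(\PP,\Ph)\le u$, which has probability at least $1-\beta$ by \cite[Theorem~3.1]{FAL}. Put $\vartheta=20(40u)^d$. We may assume that $20u\le1/12$ and $\vartheta\le1/2$, since otherwise $u$ exceeds a constant depending only on $d$. Call $c_i$ \emph{heavy} if $\pi^{(i)}>\vartheta$, and \emph{light} otherwise.

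Let $(x,y)$ be an optimal coupling of $\PP$ and $\Ph$. By Markov's inequality, $\norm{x-y}>20u$ with probability at most $1/20$. There are at most $1/\vartheta$ heavy points, so $x$ is within $20u$ of one of them with probability at most $(40u)^d/\vartheta=1/20$. The first coordinate of $x$ is at most $1/4$ with probability $1/4$. Hence the light points with first coordinate at most $1/3$ have total weight at least $3/20$. By symmetry, so do the light points with first coordinate at least $2/3$.

For a light point, $s_i\ge\pi^{(i)}/(4\sqrt{N\vartheta})$. In each of the two groups, the numbers $s_i$ therefore sum to at least $s=3/(80\sqrt{N\vartheta})$. We obtain a feasible vector $w$ in \eqref{eq:milp} by adding total mass $s$ to $\pi$ on the first group and removing it from the second. Let $\gamma$ keep $\min\{w^{(i)},\pi^{(i)}\}$ on the diagonal and send the remaining mass $s$ from the first group to the second. This mass pays at least $3^{-\rho}$ per unit, so
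\[
u^\rho\ge3^{-\rho}s=\frac{3^{1-\rho}}{80\sqrt{20N(40u)^d}}.
\]
Rearranging gives $u\ge cN^{-1/(d+2\rho)}$.

(ii) For the uniform distribution on $[0,1]^d$ with $d\ge3$, and any $\rho\ge1$, one has $\E\,\T(\bar\PP_N,\PP)=O(N^{-\rho/d})$ \cite{GT}. Also $\W(\bar\PP_N,\Ph)\le\sqrt d/\lfloor N^{1/d}\rfloor$. Markov's inequality gives $q(\PP)=O(N^{-1/d})$, with a constant depending on $d$, $\rho$ and $\beta$. Since $\rho\le d$, we also have $\tau_\PP(\eta)\le\sqrt d\,(t/N)^{1/\rho}=O(N^{-1/d})$. Theorem~\ref{thm:opt}(i) completes the proof.
\end{proof}

\end{document}
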